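\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Ph}{\hat{\mathbb P}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cPin}{\mathcal P^{\mathrm o}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\cV}{\hat c^{\mathrm V}}
\newcommand{\cKL}{\hat c^{\mathrm{KL}}}
\newcommand{\cW}{\hat c^{\mathrm W}}
\newcommand{\cDr}{\hat c^{\mathrm D}}
\newcommand{\eps}{\varepsilon}

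\title{Repeated Decision-Making with Data:\\ Optimal Formulations Depend on the Order of the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bennouna and Van Parys showed that sample variance penalization (SVP) is the least conservative regular formulation whose probability of disappointment at date $T$ is $e^{-a_T+o(a_T)}$, where $a_T\ll T$. They motivated this regime by the number of disappointments of a decision-maker who acts at every date. We determine how far SVP can be improved for that decision-maker. Among all formulations as accurate as SVP, we find the optimal exponent for disappointing at several given dates, and for the tail of the total number of disappointments. Although the data are independent and identically distributed, the optimal formulation must use their order. SVP is optimal among functions of the empirical distribution. A robust formulation over recent windows of data does better, and is optimal among monotone formulations. Penalizing the apparent drift of the sample does better still, and cannot be improved. For $a_T\sim b\log T$, SVP disappoints at both dates $n$ and $Mn$ with probability at least $n^{-2b}$, whereas the optimum is $n^{-Mb+o(1)}$. For the total count, the exponent of SVP can be improved by a factor of up to $32/(11+8\log2)\approx1.934$, and no more. To obtain the tail $e^{-\sqrt n}$ at a given precision, SVP needs $16/5$ times as much data as the optimal formulation. This ratio is unbounded as the tail approaches an exponential one.
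\end{abstract}

\section{Repeated Data-Driven Decision Making}

A decision-maker observes independent samples $\xi_1,\xi_2,\dots$ from an unknown distribution $\Pb$ on $\Sigma=\{1,\dots,d\}$. At each date $T$ she takes a decision in a compact metric space $\cX$ and announces an upper bound on its cost
\[
c(x,\Pb)=\textstyle\sum_{i\in\Sigma}\ell(x,i)\Pb(i).
\]
The loss $\ell$ is known and continuous in $x$. She is \emph{disappointed} when the cost exceeds the announcement. We write $\cP$ for the probability simplex, $\cPin$ for its relative interior, and $\sigma(x,\Pb)$ for the standard deviation of $\ell(x,\xi)$. The empirical distribution of $\xi_{s+1},\dots,\xi_T$ is $\Ph_{s,T}$, and $\Ph_T=\Ph_{0,T}$. Throughout, the \emph{speed} $(a_T)$ is a positive sequence such that
\begin{equation}\label{eq:speed}
a_T\text{ is nondecreasing},\qquad \mu_T:=\sqrt{a_T/T}\text{ is nonincreasing},\qquad \log\log T\ll a_T\ll T .
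\end{equation}

Bennouna and Van Parys \cite{BV} require the probability of disappointment at date $T$ to be at most $e^{-a_T+o(a_T)}$. Among suitably regular functions of $\Ph_T$, they show that none is less conservative than the sample variance penalization (SVP) predictor of \cite{MP},
\[
\cV_T(x)=c(x,\Ph_T)+\sqrt2\,\mu_T\,\sigma(x,\Ph_T).
\]
Their motivation for this subexponential regime is performance aggregated over time. For example, with $a_T\sim b\log T$ and $b>1$, the expected number of disappointments is finite.

For a criterion that involves one date at a time, $\Ph_T$ carries all the relevant information. The risk of being disappointed \emph{repeatedly}, however, depends on the joint law of the announcements. We ask how small this risk can be made without becoming more conservative than SVP.

\subsection{Prediction Problems}

\begin{definition}[Predictors]
A predictor is any sequence of real functions $\hat c_T(x)=\hat c_T(x;\xi_1,\dots,\xi_T)$. It is \emph{exchangeable} if $\hat c_T$ depends on the sample only through $\Ph_T$. It is \emph{monotone} if $\hat c_T(x;\xi)\le\hat c_T(x;\xi')$ whenever $\ell(x,\xi_t)\le\ell(x,\xi'_t)$ for all $t\le T$. We denote these two classes by $\ex$ and $\mon$, and the class of all predictors by $\all$.
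\end{definition}

No continuity is assumed. Every predictor in \cite{BV} is exchangeable. Averages over sliding windows and averages with exponential forgetting are monotone.

\paragraph{Out-of-Sample Guarantees.} The dates of disappointment are
\[
\cD_x=\{T: c(x,\Pb)>\hat c_T(x)\},\qquad \cD=\textstyle\bigcup_{x\in\cX}\cD_x .
\]
We study two probabilities under the law $\Pb^\infty$ of the data. The first is that $\cD_x$ contains all, or most, of a given set of dates. The second is that $|\cD_x|\ge n$.

\paragraph{Accuracy.} A predictor is \emph{accurate} at speed $(a_T)$ if, for all $x\in\cX$, $\Pb\in\cPin$ and $\eps>0$,
\begin{equation}\label{eq:acc}
\Pb^\infty\Big(\hat c_T(x)>c(x,\Pb)+\sqrt2\,\mu_T\,(\sigma(x,\Pb)+\eps)\Big)\longrightarrow0 .
\end{equation}
Thus it typically adds no more regularization than SVP, to first order. A regular predictor that is preferred or equivalent to SVP in the order of \cite{BV} is accurate. Indeed, it is uniformly Lipschitz in $\Ph_T$, and $\Ph_T-\Pb$ is of order $T^{-1/2}\ll\mu_T$.

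\paragraph{Optimal Prediction.} In each class we seek one accurate predictor whose exponents for both probabilities are at least those of every accurate competitor in the class. As in \cite{BV}, we call such a predictor \emph{strongly optimal}. A competitor can be tailored to one particular distribution (Remark~\ref{rem:hodges}), so the comparison must exclude a set of distributions that depends on the competitor. We allow only \emph{negligible} sets, meaning sets that are both Lebesgue null and meager in $\cPin$.

\subsection{Prescription Problems}

A prescriptor is a sequence of pairs $(\hat x_T,\hat h_T)\in\cX\times\mathbb R$ computed from $\xi_1,\dots,\xi_T$. It disappoints at date $T$ if $c(\hat x_T,\Pb)>\hat h_T$. Let $c^\star(\Pb)=\min_x c(x,\Pb)$, and let $\sigma^\star(\Pb)$ be the least value of $\sigma(x,\Pb)$ among the minimizers. The prescriptor is \emph{accurate} if \eqref{eq:acc} holds with $\hat h_T$, $c^\star(\Pb)$, $\sigma^\star(\Pb)$ in place of $\hat c_T(x)$, $c(x,\Pb)$, $\sigma(x,\Pb)$. This is the accuracy of the SVP prescriptor in \cite{BV}. The prescriptor is exchangeable if $\hat h_T$ is a function of $\Ph_T$.

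\subsection{Summary of Results}

Fix numbers $\lambda_T\ge1$ with $\lambda_T\to\infty$ and $\lambda_T^2\log\log T\ll a_T$. Let $I(\Qb,\Qb')=\sum_i\Qb(i)\log(\Qb(i)/\Qb'(i))$ be the relative entropy. We introduce the \emph{window predictor} and the \emph{drift predictor},
\begin{align*}
\cW_T(x)&=\max_{0\le s\le T-T/\lambda_T}\ \max_{\Pb'\in\cP}\big\{c(x,\Pb'):I(\Ph_{s,T},\Pb')\le\mu_T^2\big\},\\
\cDr_T(x)&=c(x,\Ph_T)+\sqrt2\,(\mu_T+\lambda_T\Delta_T)\,\sigma(x,\Ph_T),
\qquad \Delta_T=\max_{1\le s\le T}\frac sT\|\Ph_s-\Ph_T\|_1 .
\end{align*}
The term $s=0$ of $\cW$ is the Kullback--Leibler predictor $\cKL$, which \cite{BV} shows to be equivalent to SVP. The drift predictor is SVP with a penalty that increases when the sample looks nonstationary.

For a set of dates $E=\{t_1<\dots<t_k\}$, with $t_0=0$, define
\begin{align*}
J_\ex(E)&=\min\Big\{\textstyle\sum_{t\le t_k}w_t^2:\ w_1+\dots+w_T\ge T\mu_T\ \text{ for all }T\in E\Big\},\\
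J_\mon(E)&=\textstyle\sum_{j\le k}(t_j-t_{j-1})\,\mu_{t_j}^2,\qquad\qquad J_\all(E)=t_k\,\mu_{t_1}^2 .
\end{align*}
For $\cK\in\{\ex,\mon,\all\}$, put $J_\cK(\emptyset)=0$ and $\Lambda^\cK_n=\inf_{|E|=n}J_\cK(E)$.

We prove that $J_\cK(E)$ is the optimal exponent in class $\cK$ for disappointing on a set $E$ of comparable dates (Proposition~\ref{prop:upper} and Theorem~\ref{thm:lower}). We then prove that $\Lambda_n^\cK$ is the optimal exponent for suffering $n$ disappointments in total (Theorem~\ref{thm:count}). The strongly optimal predictors are $\cV$, $\cW$ and $\cDr$. At a single date all three exponents equal $a_T$, so the criterion of \cite{BV} does not separate them. Table~\ref{tab} shows that two dates do. Theorem~\ref{thm:gain} gives the exact size of the gain for the total count, and Theorem~\ref{thm:presc} treats prescription.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
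\begin{tabular}{|l||c|c|c|}
\hline
Class & Exchangeable & Monotone & All\\
\hline\hline
Optimal predictor & $\cV$ or $\cKL$ & $\cW$ & $\cDr$\\
\hline
Exponent of $\{n,Mn\}\subset\cD_x$, for $a_T\sim b\log T$ & $\frac{2\sqrt M}{\sqrt M+1}\,a_n$ & $(2-\frac1M)\,a_n$ & $M\,a_n$\\
\hline
Exponent of $|\cD_x|\ge n$, for $a_T=\sqrt T$ & $\frac{\sqrt5}2\,a_n$ & $\sqrt3\,a_n$ & $2\,a_n$\\
\hline
\end{tabular}
\caption{Optimal exponents of repeated disappointment at the accuracy of SVP.}
\label{tab}
\end{table}

The mechanism can be described informally as follows. Suppose an unusually cheap initial sample makes SVP disappoint. Because the regularization shrinks, the later samples need only be moderately cheap for the disappointment to persist. The most likely bad sample therefore has losses that drift upward. Such a drift is atypical under \emph{every} distribution, so guarding against it costs no accuracy. The empirical distribution does not reveal the drift.

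\paragraph{Limitations.} As in \cite{BV}, the scenario set is finite and the results are first-order asymptotics. We consider distributions of full support. At any finite date $\cDr_T\ge\cV_T$, and we do not address the choice of $\lambda_T$ for a given sample size.

\section{Related Work}

\subsection{Optimal Decision-Making}

The search for least conservative formulations was initiated in \cite{VEK} at exponential speed, extended to dependent data in \cite{SVK}, and extended to other speeds in \cite{BV}. Later work at subexponential speeds covers confidence intervals in general models \cite{GS}, heavy tails \cite{VZ}, and intervals for bounded means that are valid in finite samples \cite{Ming}. These optimality results concern one sample size at a time. Ours do not contradict them.

\subsection{Repeated Errors}

Hjort and Fenstad \cite{HF} find the limit law, as $\eps\to0$, of the number of times an estimator misses its target by more than $\eps$, and deduce optimality properties of maximum likelihood. That is a result on typical counts. Boundary crossing counts of random walks are studied in \cite{LL}, and Estrada and H\"ogele \cite{EH} bound error counts using only the probabilities of the individual errors. For $a_T\gg\log T$, such a union bound gives $\Pb^\infty(|\cD_x|\ge n)\le e^{-a_n+o(a_n)}$. Table~\ref{tab} shows that this is not sharp even for SVP. Confidence sequences \cite{HRMS} control the probability of at least one error.

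The closest question we know is the trade-off between expected regret and the tail of regret in bandits \cite{FG,SZZ}. Those papers change the measure to another stationary environment. We use the same idea, which goes back to Bahadur \cite{Bah}, for the class of all predictors. For the two smaller classes we need nonstationary changes of measure.

Several other ingredients are known. The statistic $\Delta_T$ and the scan over recent windows come from change-point detection \cite{Page}. Lemma~\ref{lem:path} is a form of Mogulskii's sample path upper bound \cite{Mog}. Paths that run straight to a concave boundary and then follow it appear in Strassen \cite{Str}, for the square-root boundary. Lemma~\ref{lem:sym} is a rank-one case of approximations studied in \cite{Roos,HN}. The exclusion of a null set follows Le Cam \cite{LeCam}. To our knowledge, the three optimal exponents and the strict gain from using the order of the sample are new.

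\section{Optimal Repeated Prediction}

Let $H=\{u\in\mathbb R^d:\sum_iu(i)=0\}$, extend $c(x,\cdot)$ linearly, and put $\|u\|_\Pb^2=\frac12\sum_iu(i)^2/\Pb(i)$ for $\Pb\in\cPin$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\max\{c(x,u):u\in H,\ \|u\|_\Pb\le1\}=\sqrt2\,\sigma(x,\Pb).
\end{equation}
If $\sigma(x,\Pb)>0$, the maximizer is the unit vector
\begin{equation}\label{eq:phi}
\varphi(i)=\sqrt2\,\Pb(i)\,\big(\ell(x,i)-c(x,\Pb)\big)/\sigma(x,\Pb).
\end{equation}
As $\Qb,\Qb'\to\Pb$, a Taylor expansion gives, uniformly for $\Pb$ in compact subsets of $\cPin$,
\begin{equation}\label{eq:taylor}
I(\Qb,\Qb')=(1+o(1))\|\Qb-\Qb'\|_\Pb^2,\qquad \|\cdot\|_\Qb=(1+o(1))\|\cdot\|_\Pb .
\end{equation}

Each exponent has the form $J_\cK(E)=\sum_{t\le t_k}w_t^2$ for a vector $w$ that we call its \emph{profile}. For $\ex$, the profile is the minimizer in the definition. For $\mon$, it is $w_t=\mu_{t_j}$ on $(t_{j-1},t_j]$. For $\all$, it is $w_t=\mu_{t_1}$. Below, $M\ge1$ is a fixed integer. By \eqref{eq:speed}, $\mu_T\le\mu_n\le\sqrt M\mu_T$ for $n\le T\le Mn$.

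\begin{lemma}\label{lem:J}
Let $E=\{t_1<\dots<t_k\}$, and let $J$ be any of the three exponents.
\begin{enumerate}
\item[(a)] $a_{t_k}\le J_\ex(E)\le J_\mon(E)\le J_\all(E)$, and $J$ is nondecreasing under inclusion.
\item[(b)] Adding the dates $t_k+1,\dots,t_k+m$ multiplies $J(E)$ by at most $1+m/t_k$.
\item[(c)] The profile is nonnegative and nonincreasing. If $E\subset[n,Mn]$, then $a_n\le J(E)\le Ma_n$ and $w_1\le\sqrt M\mu_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality is Cauchy--Schwarz. The profile of $J_\mon$ is feasible for $J_\ex$ and lies below that of $J_\all$. Adding a date adds a constraint to $J_\ex$, and can only raise or extend the other two profiles.

(b) This is immediate for $J_\all$. For $J_\ex$, extend the profile by entries $\mu_{t_k}$. For $J_\mon$, the new entries are at most $\mu_{t_k}$. In both cases each new entry costs at most $a_{t_k}/t_k\le J(E)/t_k$.

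(c) The minimizer for $J_\ex$ is unique by strict convexity. Replacing it by the decreasing rearrangement of its absolute values preserves feasibility and does not increase the objective. The same holds for replacing its first $t_1$ entries by their mean. Hence it is nonnegative, nonincreasing and constant up to $t_1$, like the other two profiles. Finally, $nw_1^2\le J(E)\le J_\all(E)\le Mn\mu_n^2$.
\end{proof}

\subsection{Disappointment at Given Dates}

We first check that the proposed predictors add the same regularization as SVP.

\begin{proposition}[Feasibility]\label{prop:acc}
Each $\hat c\in\{\cV,\cKL,\cW,\cDr\}$ satisfies
\[
\sup_{x\in\cX}\big|\hat c_T(x)-c(x,\Pb)-\sqrt2\,\mu_T\,\sigma(x,\Pb)\big|=o(\mu_T).
\]
This holds almost surely for every $\Pb\in\cPin$, and in probability uniformly on compact subsets of $\cPin$. Moreover, $\cW$ is monotone.
\end{proposition}

\begin{proof}
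Let $R_T=\max_{s\le T}s\|\Ph_s-\Pb\|_1$. Doob's inequality gives $\mathbb E R_T\le d\sqrt T$. The law of the iterated logarithm gives $R_T=O(\sqrt{T\log\log T})$ almost surely. Hence $\lambda_TR_T/T=o(\mu_T)$ in both senses. Now $\Delta_T\le2R_T/T$, and every window used by $\cW_T$ has $\|\Ph_{s,T}-\Pb\|_1\le2\lambda_TR_T/T$. The claim for $\cV$ and $\cDr$ follows from the uniform continuity of $\sigma$. By Pinsker's inequality and \eqref{eq:taylor}, each entropy ball used by $\cW_T$ lies between the $\|\cdot\|_\Pb$-balls with the same center and radii $(1\pm o(1))\mu_T$. The claim for $\cKL$ and $\cW$ then follows from \eqref{eq:cs}.

Suppose $\ell(x,\xi_t)\le\ell(x,\xi'_t)$ for all $t$. The pairs $(\xi_t,\xi_t')$, $s<t\le T$, define a Markov kernel $\Pi$ that maps $\Ph_{s,T}$ to $\Ph'_{s,T}$. Let $\Pi$ fix the unobserved scenarios. Then $\Pi$ never lowers the loss, so $c(x,\Pb'\Pi)\ge c(x,\Pb')$ for all $\Pb'$. By data processing, $I(\Ph'_{s,T},\Pb'\Pi)\le I(\Ph_{s,T},\Pb')$. This proves monotonicity.
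\end{proof}

The next lemma replaces the sample by a path of bounded energy. Its proof is in Appendix~\ref{app:prob}.

\begin{lemma}\label{lem:path}
Let $\Pb\in\cPin$ and $y,\eps>0$. Outside an event of probability at most $e^{-ya_n+o(a_n)}$, there exist $z_1,\dots,z_{Mn}\in H$ with
\[
\sum_{t\le Mn}\|z_t\|_\Pb^2\le ya_n,\qquad \max_{T\le Mn}\Big\|T(\Ph_T-\Pb)-\sum_{t\le T}z_t\Big\|_\Pb\le\eps n\mu_n .
\]
\end{lemma}

\begin{proposition}[Out-of-sample guarantees]\label{prop:upper}
Let $(\hat c,\cK)$ be one of $(\cV,\ex)$, $(\cKL,\ex)$, $(\cW,\mon)$, $(\cDr,\all)$. For every $\Pb\in\cPin$ and $M$, uniformly in $Y\ge0$,
\[
\Pb^\infty\big(J_\cK(\cD\cap[n,Mn])\ge Y\big)\le e^{-Y+o(a_n)} .
\]
In particular, $\Pb^\infty(E\subset\cD)\le e^{-(1+o(1))J_\cK(E)}$ uniformly over nonempty $E\subset[n,Mn]$.
\end{proposition}

The case $E=\{n\}$ is the guarantee of \cite{BV}.

\begin{proof}
Fix $y>0$ and $\eta\in(0,1/10)$. We work on the event of Lemma~\ref{lem:path} with $\eps=\eta^2/\sqrt M$, for large $n$. Put $E=\cD\cap[n,Mn]$. We show that
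\begin{equation}\label{eq:goal}
J_\cK(E)\le(1+\eta)(1-4\eta)^{-2}\,ya_n .
\end{equation}
Since $\eta$ is arbitrary, this proves the claim for each fixed value of $Y/a_n$. Uniformity follows from a finite grid of such values, because $J_\cK(E)\le Ma_n$.

We may assume $E\neq\emptyset$. For $n\le T\le Mn$ and $0\le s\le T-\eta n$, we have
\begin{equation}\label{eq:window}
\|\Ph_{s,T}-\Pb\|_\Pb\le\frac1{T-s}\sum_{t=s+1}^T\|z_t\|_\Pb+2\eta\mu_T .
\end{equation}
By Cauchy--Schwarz the right side is $O(\mu_n)$. Hence \eqref{eq:taylor} applies uniformly to all these windows.

\emph{The predictors $\cV$ and $\cKL$.} Let $T\in E$. For $\cV$, \eqref{eq:cs} gives $\|\Ph_T-\Pb\|_{\Ph_T}>\mu_T$. For $\cKL$, we have $I(\Ph_T,\Pb)>\mu_T^2$. In both cases $\|\Ph_T-\Pb\|_\Pb\ge(1-\eta)\mu_T$. By \eqref{eq:window}, the vector $w_t=\|z_t\|_\Pb/(1-3\eta)$ is feasible for $J_\ex(E)$. This gives \eqref{eq:goal}.

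\emph{The predictor $\cW$.} For large $n$ we have $T/\lambda_T\le\eta n$ on $[n,Mn]$. So $T\in E$ implies $I(\Ph_{s,T},\Pb)>\mu_T^2$ for every $s\le T-\eta n$. For these $s$, \eqref{eq:window} and Cauchy--Schwarz give
\begin{equation}\label{eq:energy}
\sum_{t=s+1}^T\|z_t\|_\Pb^2\ge(1-3\eta)^2(T-s)\mu_T^2 .
\end{equation}
Let $\tau_1=\max E$. Let $\tau_{j+1}$ be the largest element of $E\cup\{0\}$ not exceeding $\tau_j-\eta n$, and stop on reaching $0$. Every $T\in E\cap(\tau_{j+1},\tau_j]$ exceeds $\tau_j-\eta n$. Thus $\mu_T^2\le(\tau_j/T)\mu_{\tau_j}^2\le(1+\eta)\mu_{\tau_j}^2$, and
\[
J_\mon(E)\le(1+\eta)\textstyle\sum_j(\tau_j-\tau_{j+1})\mu_{\tau_j}^2 .
\]
Summing \eqref{eq:energy} over the disjoint windows $(\tau_{j+1},\tau_j]$ gives \eqref{eq:goal}.

\emph{The predictor $\cDr$.} Let $s=\min E$, $T=\max E$ and $r_t=\|\Ph_t-\Pb\|_\Pb$. As for $\cV$, disappointment at these two dates gives
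\[
r_s\ge(1-\eta)\mu_s,\qquad r_T\ge(1-\eta)\lambda_T\Delta_T .
\]
Also $r_s-r_T\le\|\Ph_s-\Ph_T\|_\Pb\le CM\Delta_T$, where $C$ depends only on $\Pb$. Since $\lambda_T\to\infty$, we get $r_s-r_T\le\eta r_T$ for large $n$. Hence $r_T\ge(1-2\eta)\mu_s$. Now \eqref{eq:window} for the whole sample, with $\mu_T\le\mu_s$, gives $T^{-1}\sum_{t\le T}\|z_t\|_\Pb\ge(1-4\eta)\mu_s$. By Cauchy--Schwarz, $(1-4\eta)^2T\mu_s^2\le ya_n$, which gives \eqref{eq:goal}.
\end{proof}

We turn to lower bounds. For exchangeable predictors we need to know that a small drift leaves almost no trace in the empirical distribution. The proof is in Appendix~\ref{app:prob}.

\begin{lemma}\label{lem:sym}
Let $\Qb\in\cPin$ and $\varphi\in H$. Let $\zeta_1,\dots,\zeta_T$ sum to zero, with $\Qb+\zeta_t\varphi\in\cP$ for all $t$. Suppose $\rho:=2e\|\varphi\|_\Qb^2\max_t\zeta_t^2<1$. Then the laws of $\Ph_T$ under $\bigotimes_t(\Qb+\zeta_t\varphi)$ and under $\Qb^{\otimes T}$ differ by at most $\rho/\sqrt{1-\rho}$ on every event.
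\end{lemma}

\begin{theorem}[Strong optimality]\label{thm:lower}
Let $\hat c$ be an accurate predictor in class $\cK$, and let $\ell(x,\cdot)$ be nonconstant. For every $\Pb\in\cPin$ outside a negligible set, every $M$ and every $\theta\in(0,1)$,
\[
\Pb^\infty\big(|E\cap\cD_x|\ge(1-\theta)|E|\big)\ge e^{-(1+o(1))J_\cK(E)}
\]
uniformly over nonempty $E\subset[n,Mn]$. If \eqref{eq:acc} holds locally uniformly in $\Pb$, the exceptional set is empty.
\end{theorem}

\begin{proof}
Write $h_T=\hat c_T(x)$, $v=c(x,\cdot)$ and $\varsigma=\sigma(x,\cdot)$. With Section~\ref{sec:presc} in mind, we use only that $v$ and $\varsigma$ are upper semicontinuous and that, at the distribution $\Pb$ considered,
\begin{equation}\label{eq:abstract}
v\le c(x,\cdot),\qquad v(\Pb)=c(x,\Pb),\qquad\varsigma(\Pb)=\sigma(x,\Pb)>0 .
\end{equation}

\emph{Step 1: the exceptional set.} For $k\ge1$ and $\eps\in\{1,\frac12,\frac13,\dots\}$, let $F_{k,\eps}$ be the set of $\Qb\in\cPin$ such that
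\[
\Qb^\infty\big(h_T>v(\Qb)+\sqrt2\,\mu_T(\varsigma(\Qb)+\eps)\big)\le\eps\qquad\text{for all }T\ge k .
\]
As a function of $\Qb$, this probability is a finite sum of nonnegative continuous functions times indicators of open sets. So it is lower semicontinuous, and $F_{k,\eps}$ is closed in $\cPin$. By accuracy, $\bigcup_kF_{k,\eps}=\cPin$ for each $\eps$.

The points of $F_{k,\eps}$ that are not Lebesgue density points form a null set. They lie in the boundary of $F_{k,\eps}$, which is nowhere dense. We exclude these points for all $k$ and $\eps$. Every remaining $\Pb$ is, for each $\eps$, a density point of some $F_{k,\eps}$, and this is all we use below. Under locally uniform accuracy every $\Pb$ has this property, being interior to some $F_{k,\eps}$.

\emph{Step 2: the change of measure.} Fix such a $\Pb$ and $\delta\in(0,1)$, and write $\sigma=\sigma(x,\Pb)$. Choose $\eps<\min(\delta\sigma/4,\delta\theta/2)$ and a set $F=F_{k,\eps}$ of density one at $\Pb$. Let $w$ be the profile of $J_\cK(E)$, and let $\varphi$ be as in \eqref{eq:phi}. For $T\in E$, put $\omega_T=T^{-1}\sum_{t\le T}w_t$ if $\cK=\ex$, and $\omega_T=w_T$ otherwise. Then $\mu_T\le\omega_T\le\sqrt M\mu_n$.

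For $u$ in the ball $B=\{u\in H:\|u\|_\Pb\le\delta/(2\sqrt M)\}$, define
\[
\Pb_t^u=\Pb-(1+\delta)w_t\varphi+\mu_nu,\qquad \Qb_T^u=\Pb-(1+\delta)\omega_T\varphi+\mu_nu .
\]
By Lemma~\ref{lem:J}(c) these vectors are within $3\sqrt M\mu_n$ of $\Pb$, so they lie in $\cPin$ for large $n$. Let $\mathbb M^u=\bigotimes_{t\le\max E}\Pb_t^u$. All estimates below are uniform in $E$, $T\in E$ and $u\in B$.

By \eqref{eq:cs} and \eqref{eq:abstract}, $v(\Qb_T^u)\le v(\Pb)-\sqrt2\,\mu_T(1+\delta/2)\sigma$. For large $n$ we also have $\varsigma(\Qb_T^u)\le\sigma+\eps$. As $2\eps<\delta\sigma/2$, the threshold of Step 1 at $\Qb_T^u$ is smaller than $v(\Pb)$. Therefore
\begin{equation}\label{eq:fool}
\Qb_T^u\in F\quad\Longrightarrow\quad(\Qb_T^u)^\infty\big(h_T\ge v(\Pb)\big)\le\eps .
\end{equation}

\emph{Step 3: comparison at each date.} We claim that
\begin{equation}\label{eq:transfer}
\mathbb M^u\big(h_T\ge v(\Pb)\big)\le(\Qb_T^u)^\infty\big(h_T\ge v(\Pb)\big)+o(1).
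\end{equation}
For $t\le T$ we have $\Pb_t^u=\Qb_T^u+\zeta_t\varphi$, where $\zeta_t=(1+\delta)(\omega_T-w_t)$.
\begin{itemize}
\item If $\cK=\all$, then every $\zeta_t$ is zero and the two probabilities are equal.
\item If $\cK=\ex$, the $\zeta_t$ sum to zero and are $O(\mu_n)$, so Lemma~\ref{lem:sym} applies.
\item If $\cK=\mon$, then $\zeta_t\le0$. For every $z$, the mass that $\varphi$ gives to $\{i:\ell(x,i)>z\}$ is a positive multiple of $\mathrm{Cov}_\Pb(\ell(x,\xi),\mathbf 1\{\ell(x,\xi)>z\})\ge0$. So the loss is stochastically smaller under $\Pb_t^u$ than under $\Qb_T^u$. Couple the two samples coordinate by coordinate so that their losses are ordered, and use the monotonicity of $h_T$.
\end{itemize}

\emph{Step 4: conclusion.} Draw $u$ uniformly from $B$. Then $\Qb_T^u$ is uniform on a ball of radius $\delta\mu_n/(2\sqrt M)$, contained in the ball of radius $3\sqrt M\mu_n$ around $\Pb$. Since $F$ has density one at $\Pb$, we have $\Qb_T^u\notin F$ with probability $o(1)$.

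By \eqref{eq:fool} and \eqref{eq:transfer}, the average of $\mathbb M^u(h_T\ge v(\Pb))$ over $u\in B$ and $T\in E$ is at most $2\eps$ for large $n$. Fix a $u$ for which the average over $T\in E$ is at most $2\eps$. Let $G$ be the event that $h_T<v(\Pb)$ for at least $(1-\theta)|E|$ dates of $E$. Markov's inequality gives $\mathbb M^u(G)\ge1-2\eps/\theta\ge1-\delta$.

By \eqref{eq:taylor}, Minkowski's inequality and $J_\cK(E)\ge a_n$,
\[
\sum_{t\le\max E}I(\Pb_t^u,\Pb)\le(1+o(1))\Big((1+\delta)\sqrt{J_\cK(E)}+\tfrac\delta2\sqrt{a_n}\Big)^2\le(1+2\delta)^2J_\cK(E)
\]
for large $n$. By data processing, the left side is at least $\mathbb M^u(G)\log(1/\Pb^\infty(G))-\log2$. Hence
\[
\log\frac1{\Pb^\infty(G)}\le\frac{(1+2\delta)^2J_\cK(E)+\log2}{1-\delta}.
\]
Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

When $|E|$ stays bounded, we may take $\theta<1/|E|$, and the event becomes $E\subset\cD_x$. The upper and lower bounds then match.

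\begin{corollary}[Two dates]\label{cor:two}
Let $M\ge2$ and let $\ell(x,\cdot)$ be nonconstant. The optimal exponents of $\Pb^\infty(\{n,Mn\}\subset\cD_x)$ in the classes $\ex$, $\mon$ and $\all$ are, respectively,
\[
a_n+\frac{(\sqrt{Ma_{Mn}}-\sqrt{a_n})^2}{M-1},\qquad a_n+\Big(1-\frac1M\Big)a_{Mn},\qquad Ma_n .
\]
They are attained, up to a factor $1+o(1)$, by $\cV$, $\cW$ and $\cDr$ at every $\Pb\in\cPin$.
\end{corollary}

\begin{proof}
Combine Propositions~\ref{prop:acc} and~\ref{prop:upper} with Theorem~\ref{thm:lower}. The value of $J_\ex(\{n,Mn\})$ is given by Lemma~\ref{lem:block}(a).
\end{proof}

For $a_T\sim b\log T$ this gives the middle row of Table~\ref{tab}. The optimal exponent then exceeds that of SVP by the unbounded factor $(M+\sqrt M)/2$.

\begin{remark}\label{rem:hodges}
The exceptional set is necessary, by Hodges' construction. Fix $\Pb_0\in\cPin$. Replace $\cV_T(x)$ by $\max\{\cV_T(x),c(x,\Pb_0)\}$ whenever $\|\Ph_T-\Pb_0\|_1\le\sqrt{\mu_T}$. The resulting predictor is exchangeable and accurate. By Hoeffding's inequality, it disappoints under $\Pb_0$ with probability at most $2d\,e^{-2T\mu_T/d^2}$, and $T\mu_T\gg a_T$.
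\end{remark}

\subsection{The Total Number of Disappointments}

We now count disappointments over the infinite horizon.

\begin{theorem}[Strong optimality for the count]\label{thm:count}
\leavevmode
\begin{enumerate}
\item[(a)] For each pair $(\hat c,\cK)$ of Proposition~\ref{prop:upper} and every $\Pb\in\cPin$, we have $\Pb^\infty(|\cD|\ge n)\le e^{-(1+o(1))\Lambda_n^\cK}$.
\item[(b)] For $\hat c$, $\cK$, $x$ and $\Pb$ as in Theorem~\ref{thm:lower}, we have $\Pb^\infty(|\cD_x|\ge n)\ge e^{-(1+o(1))\Lambda_n^\cK}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We drop $\cK$ from the notation. Fix an integer $m\ge2$ and put $\nu=\lceil n/m\rceil$. The block $E_0=\{mn+1,\dots,mn+n\}$ satisfies
\begin{equation}\label{eq:late}
a_n\le\Lambda_n\le J(E_0)\le J_\all(E_0)\le(1+1/m)\,a_{mn}.
\end{equation}

(a) If $|\cD|\ge n$, then either $\cD$ has at least $n-\nu$ dates in $[\nu,m^2\nu]$, or it has a date after $mn$.

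In the first case, Lemma~\ref{lem:J}(a,b) gives $J(\cD\cap[\nu,m^2\nu])\ge\Lambda_{n-\nu}\ge(1-\nu/n)\Lambda_n$. By Proposition~\ref{prop:upper}, this has probability at most $e^{-(1-1/m+o(1))\Lambda_n}$.

For the second case, apply Proposition~\ref{prop:upper} to each interval $[2^jmn,2^{j+1}mn]$, with $Y=a_{2^jmn}$. For $\eps\in(0,1/2)$ and large $n$, the probability is at most
\[
\sum_{j\ge0}e^{-(1-\eps)a_{2^jmn}}\le e^{-(1-2\eps)a_{mn}}\sum_{j\ge0}e^{-\eps a_{2^j}} .
\]
The last series converges because $a_{2^j}\gg\log j$. By \eqref{eq:late}, $a_{mn}\ge\Lambda_n/(1+1/m)$. Let $\eps\to0$ and $m\to\infty$.

(b) The infimum $\Lambda_n$ is attained at some $E$, because $J(E)\ge a_{\max E}$ and $a_T\to\infty$. If $\max E>mn$, then $\Lambda_n\ge a_{mn}$, and we replace $E$ by $E_0$. In either case $E\subset[1,(m+1)n]$ and $J(E)\le(1+1/m)\Lambda_n$.

Add the $2\nu$ dates following $\max E$, and delete all dates smaller than $\nu$. The resulting set $E'$ lies in $[\nu,(m^2+m+2)\nu]$ and has at least $n+\nu$ elements. By Lemma~\ref{lem:J},
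\[
J(E')\le(1+2\nu/n)(1+1/m)\Lambda_n .
\]
With $\theta=1/(m+1)$ we have $(1-\theta)|E'|\ge n$. Apply Theorem~\ref{thm:lower} to $E'$ and let $m\to\infty$.
\end{proof}

\subsection{The Size of the Improvement}

A set of $n$ dates starting at $s$ ends no earlier than $s+n-1$. The unrestricted optimum is therefore
\begin{equation}\label{eq:all}
\Lambda_n^\all=\min_{s\ge1}\ (s+n-1)\,\frac{a_s}s .
\end{equation}
The next theorem compares it with the other two exponents. The proof is in Appendix~\ref{app:gain}.

\begin{theorem}[Exact gain]\label{thm:gain}
\leavevmode
\begin{enumerate}
\item[(a)] Let $a_T=\kappa T^\gamma$ with $\kappa>0$ and $0<\gamma<1$. Put $q=1/(1-\gamma)$ and $\Phi(C)=(C^q-(C-1)^q)^{1/q}$. Then $\Lambda_n^\cK\sim A_\cK\,a_n$, where
\[
1<A_\ex=\Phi\Big(\frac{(1+\gamma)^2}{4\gamma}\Big)<A_\mon=\Phi\Big(\frac1\gamma\Big)<A_\all=\frac1{\gamma^\gamma(1-\gamma)^{1-\gamma}} .
\]
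\item[(b)] If $a_T$ or $a_T/T$ is slowly varying, then $\Lambda_n^\cK\sim a_n$ in all three classes.
\item[(c)] Every speed satisfying \eqref{eq:speed} obeys
\[
\limsup_{n\to\infty}\frac{\Lambda_n^\all}{\Lambda_n^\ex}\le\frac{32}{11+8\log2}=1.934\ldots,
\]
and some such speed attains equality.
\end{enumerate}
\end{theorem}

At logarithmic speeds, then, the order of the sample helps for given dates but does not change the exponent of the total count. At polynomial speeds it helps for both. The gain can be exchanged for less regularization.

\begin{corollary}[Data requirements]
Let $0<\gamma<1$, and suppose some decision has nonconstant loss. Consider the guarantee
\[
\Pb^\infty(|\cD_x|\ge n)\le e^{-(1+o(1))n^\gamma}\qquad\text{for all }x\in\cX,\ \Pb\in\cPin .
\]
Class $\cK$ contains a predictor that meets it and is accurate at speed $\kappa T^\gamma$ if and only if $\kappa\ge1/A_\cK$.
\end{corollary}

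\begin{proof}
Combine Theorems~\ref{thm:count} and~\ref{thm:gain}(a).
\end{proof}

The regularization $\sqrt{2\kappa T^{\gamma-1}}\,\sigma$ falls below a given small tolerance at a sample size proportional to $\kappa^{q}$. Optimally tuned SVP therefore needs $(A_\all/A_\ex)^q$ times as much data as the drift predictor. At $\gamma=1/2$ this ratio is $16/5$. In general $1\le A_\ex\le1+(1-\gamma)^2/(4\gamma)$, so $A_\ex^q\to1$ as $\gamma\uparrow1$. The ratio is then asymptotic to $e/(1-\gamma)$.

\section{Optimal Repeated Prescription}\label{sec:presc}

A prescriptor needs its announcement to hold only for the decision it takes, and it may change that decision from date to date. The next theorem shows that this freedom does not alter the exponents. We do not assume that the optimal decision is unique.

\begin{theorem}[Strong optimality]\label{thm:presc}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(\hat c,\cK)$ be a pair from Proposition~\ref{prop:upper}. Let $\hat x_T$ minimize $\hat c_T$, and let $\hat h_T=\hat c_T(\hat x_T)$. This prescriptor is accurate, locally uniformly in $\Pb$. Its dates of disappointment satisfy the upper bounds of Proposition~\ref{prop:upper} and Theorem~\ref{thm:count}(a).
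\item[(b)] The dates of disappointment of any accurate prescriptor satisfy the lower bounds of Theorems~\ref{thm:lower} and~\ref{thm:count}(b) with $\cK=\all$, and with $\cK=\ex$ if the prescriptor is exchangeable. This holds at every $\Pb\in\cPin$ outside a negligible set at which some optimal decision has nonconstant loss. The negligible set is empty under locally uniform accuracy.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each $\hat c_T$ is continuous in $x$, so a minimizer exists. Let $x^\star$ be an optimal decision with $\sigma(x^\star,\Pb)=\sigma^\star(\Pb)$. Then $\hat h_T\le\hat c_T(x^\star)$, and Proposition~\ref{prop:acc} gives accuracy. Every date at which the prescriptor disappoints belongs to $\cD$, which gives the upper bounds.

(b) Apply the proof of Theorem~\ref{thm:lower} with $h_T=\hat h_T$, $v=c^\star$ and
\[
\varsigma(\Qb)=\max\{\sigma(x,\Qb):c(x,\Qb)=c^\star(\Qb)\}.
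\]
By compactness of $\cX$, the function $v$ is continuous and $\varsigma$ is upper semicontinuous. Since $\varsigma\ge\sigma^\star$, accuracy gives $\bigcup_kF_{k,\eps}=\cPin$. The exceptional set in Step 1 involves no particular decision. For $\Pb$ outside it, choose $x$ attaining $\varsigma(\Pb)>0$. Then \eqref{eq:abstract} holds, and Steps 2--4 apply. Finally, $\hat h_T<c^\star(\Pb)$ implies $\hat h_T<c(\hat x_T,\Pb)$, whatever decision is taken. The bound for the count follows as in Theorem~\ref{thm:count}(b).
\end{proof}

The statistic $\Delta_T$ does not depend on $x$. Once it is computed, minimizing $\cDr_T$ is an SVP problem with one coefficient changed. One may even keep the SVP decision and announce its value under $\cDr_T$. By Proposition~\ref{prop:acc} this prescriptor is still accurate, and its disappointments still lie in the set $\cD$ of the drift predictor.

\section{Discussion and Generalizations}

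Our results are consistent with the sufficiency of the empirical distribution. Shuffling the sample at random before each evaluation of $\cDr_T$ leaves the law of each single announcement unchanged. It does not preserve their joint law, and the improvement lies entirely in that joint law.

The effect requires a shrinking regularization. If $\mu_T$ is constant, as at exponential speed, the three expressions $J_\cK(E)$ all reduce to $a_{\max E}$. The full improvement also has a structural price. Whenever $J_\mon$ is smaller than $J_\all$ by a constant factor, Theorem~\ref{thm:lower} shows that an optimal predictor must sometimes announce a higher cost after observing lower losses. No monotone discounting or windowing scheme can replace it.

We have measured disappointment by its dates and not by its size. We leave open the optimal tail of the total overrun $\sum_T(c(x,\Pb)-\hat c_T(x))^+$, as well as the extension to infinite scenario sets.

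\appendix

\section{Proofs of the probabilistic lemmas}\label{app:prob}

We use two standard results.

\emph{Moderate deviations} \cite[Theorem 3.7.1]{DZ}. Let $S_h$ be a sum of $h$ independent copies of a bounded centered vector with invertible covariance $\Gamma$. If $1\ll\alpha_h\ll h$, then for every closed set $F$,
\[
\limsup_{h\to\infty}\alpha_h^{-1}\log\Pr\big(S_h/\sqrt{h\alpha_h}\in F\big)\le-\inf_{z\in F}\tfrac12\langle z,\Gamma^{-1}z\rangle .
\]
For the vector $\Ph_1-\Pb$ in the space $H$, the rate function is $\|z\|_\Pb^2$.

\emph{Hoeffding's maximal inequality} \cite{Hoe}. Let $S_j$ be the partial sums of independent centered variables, each confined to an interval of length one. Then $\Pr(\max_{j\le h}|S_j|\ge z)\le2e^{-2z^2/h}$ for $z>0$.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Fix an integer $L$ and let $h=\lceil Mn/L\rceil$. For $k\le L$, put $Y_k=\Ph_{(k-1)h,kh}-\Pb$, and let $z_t=Y_k$ for $(k-1)h<t\le kh$. The vector $h(Y_1,\dots,Y_L)$ is a sum of $h$ independent copies of a vector in $H^L$, whose rate function is the sum of the $L$ squared norms. Hence
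\[
\Pb^\infty\Big(h\textstyle\sum_k\|Y_k\|_\Pb^2\ge ya_n\Big)\le e^{-ya_n+o(a_n)} .
\]
This gives the first bound. For the second, let $S_j^k=j(\Ph_{(k-1)h,(k-1)h+j}-\Pb)$. At $T=(k-1)h+j$, the error equals $S_j^k-(j/h)S_h^k$. Choose $C$ with $\|\cdot\|_\Pb\le C\|\cdot\|_\infty$. By the maximal inequality, some error has norm above $\eps n\mu_n$ with probability at most
\[
2dL\exp\big(-\eps^2na_n/(2C^2h)\big).
\]
Since $n/h\to L/M$, this is eventually below $e^{-ya_n}$ if $L$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
We may assume $\bar\zeta:=\max_t|\zeta_t|>0$. Let $\psi(i)=\varphi(i)/\Qb(i)$. Under $\Qb$ it has mean zero and variance $2\|\varphi\|_\Qb^2$. The likelihood ratio of the two product measures is $\prod_t(1+\zeta_t\psi(\xi_t))$. On events determined by $\Ph_T$, we may replace it by its average over permutations of the sample,
\[
Z=\sum_{k=0}^T\frac{p_k}{\binom Tk}\sum_{|S|=k}\prod_{t\in S}\psi(\xi_t),\qquad\text{where}\quad\prod_t(1+\zeta_tz)=\sum_kp_kz^k .
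\]
The products over distinct sets $S$ are orthogonal under $\Qb^{\otimes T}$, and $p_1=0$. So
\[
\mathbb E(Z-1)^2=\sum_{k=2}^T\frac{p_k^2}{\binom Tk}\big(2\|\varphi\|_\Qb^2\big)^k .
\]
As the $\zeta_t$ sum to zero, every complex $z$ satisfies
\[
\textstyle\prod_t|1+\zeta_tz|^2=\prod_t(1+2\zeta_t\,\mathrm{Re}\,z+\zeta_t^2|z|^2)\le e^{T\bar\zeta^2|z|^2}.
\]
Cauchy's estimate on the circle $|z|^2=k/(T\bar\zeta^2)$ gives $p_k^2\le(eT\bar\zeta^2/k)^k\le(e\bar\zeta^2)^k\binom Tk$. Hence $\mathbb E(Z-1)^2\le\rho^2/(1-\rho)$, and $\mathbb E|Z-1|\le\rho/\sqrt{1-\rho}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gain}: exact gain}\label{app:gain}

The exponents $J_\cK$ are defined for any sequence with the two monotonicity properties in \eqref{eq:speed}. They depend only on $(a_T)_{T\in E}$, and are nondecreasing and homogeneous of degree one in these values. Put $g_T=\sqrt{Ta_T}$, $g_0=0$ and $\beta_T=g_T-g_{T-1}$.

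\begin{lemma}\label{lem:block}
\leavevmode
\begin{enumerate}
\item[(a)] If $|E|=2$, or if $(\beta_T)$ is nonincreasing, then $J_\ex(E)=\sum_j(g_{t_j}-g_{t_{j-1}})^2/(t_j-t_{j-1})$.
\item[(b)] If $(\beta_T)$ is nonincreasing and convex, then among sets of $n$ dates with a given last date, the block of consecutive dates minimizes $J_\ex$. If $(\mu_T^2)$ is convex, the same holds for $J_\mon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m_j=(g_{t_j}-g_{t_{j-1}})/(t_j-t_{j-1})$ and $m_{k+1}=0$. Under either hypothesis $m_1\ge\dots\ge m_{k+1}$. For two dates, this holds because $g_T$ is nondecreasing and $g_T/T$ is nonincreasing. The vector $w^\star$ equal to $m_j$ on $(t_{j-1},t_j]$ meets every constraint with equality. For any feasible $w$, summation by parts gives
\[
\langle w,w^\star\rangle=\textstyle\sum_j(m_j-m_{j+1})(w_1+\dots+w_{t_j})\ge\langle w^\star,w^\star\rangle .
\]
By Cauchy--Schwarz, $w^\star$ is optimal.

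(b) Let $S_j=\{t_{j-1}+1,\dots,t_j\}$. For an interval $S$ of integers, define
\[
V(S)=\min_z\sum_{T\in S}(\beta_T-z)^2=\frac1{2|S|}\sum_{T,T'\in S}(\beta_T-\beta_{T'})^2,\qquad U(S)=\sum_{T\in S}(\mu_T^2-\mu_{\max S}^2).
\]
Then $J_\ex(E)=\sum_{T\le t_n}\beta_T^2-\sum_jV(S_j)$ by (a), and $J_\mon(E)=\sum_{T\le t_n}\mu_T^2-\sum_jU(S_j)$. Both $V$ and $U$ vanish on singletons. Under the respective convexity hypothesis, neither decreases when an interval is shifted to the left.

Both are also superadditive on intervals $S,S'$ with $\max S=\min S'=p$. For $U$ this follows from the monotonicity of $\mu_T$. For $V$, let $z$ be the mean of $\beta$ on $S\cup S'$, and suppose $z\ge\beta_p$. Then
\[
V(S)\le\sum_{T\in S}(\beta_T-z)^2,\qquad V(S')\le\sum_{T\in S'}(\beta_T-\beta_p)^2\le\sum_{T\in S'\setminus\{p\}}(\beta_T-z)^2 ,
\]
so $V(S)+V(S')\le V(S\cup S')$. If $z<\beta_p$, exchange the roles of $S$ and $S'$.

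Now shift $S_j$ to the left by $j-1$. Consecutive intervals then share an endpoint, and their union is $\{1,\dots,t_n-n+1\}$. Hence $\sum_jV(S_j)\le V(\{1,\dots,t_n-n+1\})$, and likewise for $U$. The block $\{t_n-n+1,\dots,t_n\}$ attains these bounds.
\end{proof}

Suppose $g_T=g(T)$, where $g$ is continuous on $[0,\infty)$ and has a positive, nonincreasing, convex derivative on $(0,\infty)$. Then $(\beta_T)$ is nonincreasing and convex, and $g'(T)^2\le\beta_T^2\le\int_{T-1}^Tg'^2$. So Lemma~\ref{lem:block}(a) gives
\begin{equation}\label{eq:int}
0\le a_s+\int_s^{s+n}g'(t)^2\,dt-J_\ex(\{s,\dots,s+n-1\})\le g'(s)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
(a) By homogeneity, take $\kappa=1$. By \eqref{eq:all}, $A_\all=\min_{u>0}(u+1)u^{\gamma-1}$. The minimum is attained at $u=(1-\gamma)/\gamma$, which gives the stated value.

Both parts of Lemma~\ref{lem:block}(b) apply, with $g(t)=t^{(1+\gamma)/2}$. Uniformly in $s$, the block of $n$ dates starting at $s$ has exponent
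\[
s^\gamma+C\big((s+n)^\gamma-s^\gamma\big)+O(1).
\]
Here $C=(1+\gamma)^2/(4\gamma)$ for $J_\ex$, by \eqref{eq:int}, and $C=1/\gamma$ for $J_\mon$. In both cases $C>1$, and
\[
\Lambda_n/n^\gamma\longrightarrow\min_{u\ge0}\big[C(u+1)^\gamma-(C-1)u^\gamma\big].
\]
H\"older's inequality gives $(C-1)u^\gamma+\Phi(C)\le C(u+1)^\gamma$, with equality at $u=((C-1)/\Phi(C))^q>0$. So the minimum is $\Phi(C)$. The strict ordering holds because all three minima are attained at positive $u$, and for every $u>0$,
\[
1<u^\gamma+\tfrac{(1+\gamma)^2}{4\gamma}\big((u+1)^\gamma-u^\gamma\big)<u^\gamma+\tfrac1\gamma\big((u+1)^\gamma-u^\gamma\big)<u^\gamma+u^{\gamma-1}.
\]

(b) If $a_T$ is slowly varying, use \eqref{eq:late} and let $m\to\infty$. If $a_T/T$ is slowly varying, take $s=\lceil n/m\rceil$ in \eqref{eq:all}. This gives $a_n\le\Lambda_n^\cK\le(1+1/m+o(1))a_n$.

(c) Consider the sequence $\tilde a_T=T/(T+n)$. For it, $g(t)=\sqrt n\,f(t/n)$, where
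\[
f(u)=\frac u{\sqrt{u+1}},\qquad f'(u)=\tfrac12(u+1)^{-1/2}+\tfrac12(u+1)^{-3/2}.
\]
The derivative is positive, decreasing and convex. By \eqref{eq:int}, the block of $n$ dates starting at $s$ has $J_\ex=\Psi(s/n)+O(1/n)$, uniformly in $s$, where
\[
\Psi(u)=\frac{f(u)^2}u+\int_u^{u+1}f'(t)^2\,dt .
\]
For $u>0$,
\[
\Psi'(u)=f'(u+1)^2-\Big(\frac{f(u)}u-f'(u)\Big)^2\ge\frac1{4(u+2)}-\frac{u^2}{4(u+1)^3}>0 .
\]
The infimum of $\Psi$ is therefore
\[
\Psi(0)=\frac14\int_1^2\big(t^{-1}+2t^{-2}+t^{-3}\big)\,dt=\frac{11+8\log2}{32}.
\]

Now let $(a_T)$ be any speed. By \eqref{eq:all}, $a_T\ge\Lambda_n^\all\,\tilde a_T$ for every $T$. Monotonicity, homogeneity and Lemma~\ref{lem:block}(b) applied to $\tilde a$ give $\Lambda_n^\ex\ge\Lambda_n^\all\,(\Psi(0)-O(1/n))$. This is the stated inequality.

For equality, let $n_k=4^{k^2}$ and
\[
a_T=\sum_{k\ge1}\sqrt{n_k}\,\frac T{T+n_k}.
\]
Here $a_T$ increases and $a_T/T$ decreases to zero. For $n_k\le T\le n_{k+1}$, we have $a_T\ge\sqrt{n_k}/2\gg\log\log T$. So \eqref{eq:speed} holds.

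Take $n=n_k$. Keeping only the $k$th term of $a_s$ in \eqref{eq:all} gives $\Lambda_n^\all\ge(1-o(1))\sqrt n$. Fix $\eps\in(0,1)$. For $\eps n\le T\le3n$, the other terms of $a_T$ sum to at most
\[
\textstyle\sum_{j<k}\sqrt{n_j}+3n\sum_{j>k}n_j^{-1/2}=o(\sqrt n).
\]
Thus $a_T=(1+o(1))\sqrt n\,\tilde a_T$ uniformly on this range. The block starting at $\lceil\eps n\rceil$ gives $\Lambda_n^\ex\le(1+o(1))\sqrt n\,\Psi(\eps)$. Let $k\to\infty$ and then $\eps\to0$.
\end{proof}

\end{document}
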